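\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\X}{\mathcal X}
\newcommand{\dd}{\mathrm d}
\newcommand{\Pf}{\operatorname{Pf}}

\begin{document}

\title[Sharp inequalities for split forms and the orthogonal group]{Matrix Polar Decomposition and Sharp Hardy--Littlewood--Sobolev Inequalities for Split Quadratic Forms and the Even Orthogonal Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
P.~J.~Forrester has used matrix polar decomposition to evaluate moments of random determinants, by trading a power of the determinant for a change in the number of rows. We use an identity of the same kind to show that certain moments are the best constants in inequalities of Hardy--Littlewood--Sobolev type. The kernels are $|Q(x-y)|^\alpha$, with $Q$ a quadratic form of signature $(m,m)$, $m\ge2$, and $\det(U-V)^{\alpha/2}$ on ${\rm SO}(N)$, with $N\ge4$ even. At the conformally invariant Lebesgue exponent we obtain the sharp upper bound for $-1<\alpha<0$, the sharp lower bound for $\alpha>0$, and all the extremals, which are the conformal images of constants. For indefinite forms whose numbers of positive and negative squares differ by three or more, and so for Minkowski space of dimension at least five, these functions are shown not to be extremal for any such $\alpha$. Differences of one and two are left open.
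\end{abstract}

\maketitle

\section{Introduction}\label{s1}
A basic estimate of analysis is the Hardy--Littlewood--Sobolev (HLS) inequality. Let $\X$ be the sphere $S^d$ with its uniform probability measure, let $\Delta(x,x')=\|x-x'\|$, and put $h=2d$. For non-negative functions $f,g$ define
\begin{equation}\label{1}
\mathcal I(f,g)=\int_\X\int_\X f(x)g(x')\Delta(x,x')^\alpha\,\dd x\,\dd x',\qquad C(\alpha)=\mathcal I(1,1).
\end{equation}
Throughout the paper $\alpha\ne0$, and
$$
A\preceq B\quad\text{means}\quad A\le B\ \text{ if }\alpha<0,\qquad A\ge B\ \text{ if }\alpha>0.
$$
We write $\|f\|_p=(\int f^p)^{1/p}$ for every $p\neq 0$. The sharp inequality then reads
\begin{equation}\label{2}
\mathcal I(f,g)\preceq C(\alpha)\,\|f\|_p\|g\|_p,\qquad p=\frac h{h+\alpha}.
\end{equation}
It is due to Lieb \cite{Li83} for $-d<\alpha<0$, and to Dou and Zhu \cite{DZ15} and Beckner \cite{Be15} for $\alpha>0$. Thus the best constant is a moment of the distance between two random points. The exponent $p$ is the one for which both sides are conformally invariant.

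The same question can be put for the standard intertwining kernel on any flag manifold; see \cite{Or12} for this viewpoint. In rank one, Frank and Lieb \cite{FL12} settled the Heisenberg group for $\alpha<0$, and Christ, Liu and Zhang \cite{CLZ1,CLZ2} treated its quaternionic and octonionic analogues in part of that range. These proofs require the kernel to be positive definite. On real projective space, with $\Delta=|x\cdot x'|$, the inequality is that of Lutwak and Zhang \cite{LZ97} for $\alpha\ge1$. It was extended in \cite{APPS} to $0<\alpha<1$ and to a discrete set of negative $\alpha$. For powers of an indefinite quadratic form, estimates with unspecified constants go back to \cite{St70,KRS87}. Such kernels are singular on a whole cone, and in general are neither positive definite nor symmetric decreasing.

The purpose of this paper is to decide (\ref{2}) for two families of kernels of the latter kind. The first is
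\begin{equation}\label{3}
\X=S^{n_1-1}\times S^{n_2-1},\quad \Delta\big((u,v),(u',v')\big)=|u\cdot u'-v\cdot v'|,\quad h=n_1+n_2-2,
\end{equation}
which is the compact form of $|Q(x-y)|$ for $Q$ of signature $(n_1-1,n_2-1)$. The second is
\begin{equation}\label{4}
\X={\rm SO}(N),\quad \Delta(U,V)=\det(U-V)^{1/2},\quad h=2N-2\qquad(N\text{ even}),
\end{equation}
which is the compact form of $|\Pf(X-Y)|$ on real antisymmetric matrices. Here $C(\alpha)$ is a moment of the characteristic polynomial, as studied by Keating and Snaith \cite{KS00}. In the cases considered below, $C(\alpha)$ is finite precisely for $\alpha>-1$.

\begin{theorem}\label{T1}
In the setting {\rm(\ref{3})} let $n_1=n_2=n\ge3$, and let $\alpha>-1$, $\alpha\neq0$. Then {\rm(\ref{2})} holds, with
$$
C(\alpha)=\frac{\Gamma(\frac{\alpha+1}2)\,\Gamma(n-1+\alpha)\,\Gamma(\frac n2)^2}{\sqrt\pi\,\Gamma(n-1+\frac\alpha2)\,\Gamma(\frac{n+\alpha}2)^2}.
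$$
For $f,g$ of finite non-zero norm there is equality if and only if both are multiples of the same function $\|M(u,v)\|^{-(2n-2+\alpha)}$, where $M\in{\rm O}(n,n)$.
\end{theorem}

\begin{theorem}\label{T2}
In the setting {\rm(\ref{4})} let $N\ge4$ be even, and let $\alpha>-1$, $\alpha\ne0$. Then {\rm(\ref{2})} holds, with
$$
C(\alpha)=2^{N\alpha/2}\prod_{l=1}^{N-1}\frac{\Gamma(\frac{l+\alpha}2)\,\Gamma(l)}{\Gamma(\frac l2)\,\Gamma(l+\frac\alpha2)}.
$$
For $f,g$ of finite non-zero norm there is equality if and only if both are multiples of the same function $\det(\I+ZU)^{-(N-1+\alpha/2)}$, where $Z$ is a real $N\times N$ matrix of operator norm less than $1$.
\end{theorem}

It would be natural to expect that constants are extremal on every flag manifold. This is not so.

\begin{theorem}\label{T3}
In the setting {\rm(\ref{3})} let $n_2\ge2$ and $n_1\ge n_2+3$. Then {\rm(\ref{2})} is false for every $\alpha>-1$, $\alpha\ne0$.
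\end{theorem}

We do not determine the best constant in Theorem \ref{T3}. Nor do we decide the cases $n_1-n_2\in\{1,2\}$, which include Minkowski space of dimension three and four.

Our starting point is the work of Forrester \cite{Fo17}. There matrix polar decomposition and the Blaschke--Petkantschin formula are used to evaluate moments of determinants, the mechanism being that adding two rows to a real matrix $M$ has the effect of a factor $\det M^TM$. In Section \ref{s2} we give a differential identity of this type, and deduce rearrangement inequalities for real powers of sums of functions of linear forms. Section \ref{s3} combines these with a duality argument to obtain a criterion for (\ref{2}). In Section \ref{s4} the criterion is verified for (\ref{3}) with $n_1=n_2$ and for (\ref{4}), the three theorems are proved, and versions are given for flat space and for complex and real quaternion Hermitian forms.

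\section{Rearrangement Inequalities Implied by a Shift of Dimension}\label{s2}
Let $a_1,\dots,a_L\in\R^m$ and $c_1,\dots,c_L\in\R$, where $(a_j,c_j)=(e_j,0)$ for $j\le m$. For a function $H$ on $[0,\infty)^L$ define an integral over real $k\times m$ matrices by
$$
G_k[H](\tau)=\int H\big(\|Ma_1-\tau c_1e_1\|^2,\dots,\|Ma_L-\tau c_Le_1\|^2\big)\,(\dd M).
$$
For $J\subset\{1,\dots,L\}$ with $|J|=m+1$, let $d_J$ be the determinant with rows $(a_j,c_j)$, $j\in J$, and write $D_J=\prod_{j\in J}(-\partial/\partial x_j)$.

\begin{proposition}\label{P1}
Let $H(x)=e^{-b(x_1+\cdots+x_m)}H_0(e^{-x_1},\dots,e^{-x_L})$, with $b>0$ and $H_0\in C^{m+1}([0,1]^L)$. We have
\begin{equation}\label{5}
\frac{\dd}{\dd\tau}G_1[H](\tau)=-\frac{2\tau}{\pi^m}\sum_{|J|=m+1}d_J^2\,G_3[D_JH](\tau).
\end{equation}
\end{proposition}

\begin{proof}
If $H_0$ is a monomial then $H=e^{-\sum t_jx_j}$, with all $t_j\ge0$ and $t_j\ge b$ for $j\le m$. Put $\Lambda=\sum t_ja_ja_j^T$, and let $\tilde\Lambda$ be the corresponding matrix for the vectors $(a_j,c_j)\in\R^{m+1}$. Completing the square gives
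$$
G_k[H](\tau)=\Big(\frac{\pi^m}{\det\Lambda}\Big)^{k/2}\exp\Big(-\tau^2\frac{\det\tilde\Lambda}{\det\Lambda}\Big).
$$
By the Cauchy--Binet formula, $\sum_Jd_J^2D_JH=(\det\tilde\Lambda)H$, and (\ref{5}) follows. A general $H_0$ is a limit of polynomials in $C^{m+1}$. Because of the Gaussian factor, $G_1[H]$ and the RHS of (\ref{5}) then converge locally uniformly in $\tau$.
\end{proof}

A function on $\R$ is called symmetric decreasing if it is even, and non-increasing on $[0,\infty)$. A star denotes symmetric decreasing rearrangement, and $\chi_S$ is the indicator function of $S$. Set $\dd\nu_b=e^{-b\|s\|^2}\dd s$ on $\R^m$.

\begin{corollary}\label{C1}
Let $b>0$, and let $\Phi\in C^{m+1}[0,\infty)$ have non-negative derivatives of orders $0,\dots,m+1$. Let finitely many $a_j\in\R^m$ and $c_j\in\R$ be given.

{\rm(a)} If the $\phi_j\ge0$ are bounded and symmetric decreasing, then
$$
\int\Phi\Big(\sum_j\phi_j(a_j\cdot s-\tau c_j)\Big)\dd\nu_b(s)
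$$
is a non-increasing function of $\tau\ge0$.

{\rm(b)} Suppose $a_j\ne0$ and $\gamma_j\ge0$, and let each $S_j$ be $\R$ or a finite union of bounded intervals. Then $\int\Phi(\sum_j\gamma_j\chi_{S_j}(a_j\cdot s))\,\dd\nu_b$ does not decrease when every $S_j$ is replaced by $S_j^*$.
\end{corollary}

\begin{proof}
Suppose $\phi_j(z)=\tilde\phi_j(z^2)$, with $\tilde\phi_j$ smooth, non-increasing and eventually constant. Number the given forms from $m+1$ onwards, and take
$$
H=e^{-b(x_1+\cdots+x_m)}\Phi\Big(\sum_{j>m}\tilde\phi_j(x_j)\Big).
$$
Then $D_JH\ge0$ for all $J$, so (a) follows from (\ref{5}). Any $\phi_j$ is a bounded pointwise limit of functions of this type: interpolate it monotonically on increasing finite sets whose union is dense and contains $0$ and the discontinuities.

For (b) we use the sliding argument of Brascamp, Lieb and Luttinger \cite{BLL74}. Multiply the centres of all the intervals by $\tau$, and decrease $\tau$ from $1$ until it reaches $0$ or two intervals of the same $S_j$ meet. By (a) the integral does not decrease. Merge the intervals that have met and repeat. After finitely many steps each $S_j$ has become $S_j^*$.
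\end{proof}

\begin{remark}
For $\Phi$ a positive integer power, (b) is a case of the inequality of \cite{BLL74}, and for $m=1$ it belongs to the theory of supermodular integrands \cite{BH06}. We need real powers in higher dimension. Adding two dimensions in order to determine the sign of a derivative is an idea familiar from the work of Bezdek and Connelly \cite{BC02} on the Kneser--Poulsen conjecture.
\end{remark}

From now on $m\ge2$. Until Section \ref{s3.2}, $p$ and $q$ are any exponents such that
\begin{equation}\label{6}
\frac1p+\frac1q=1,\qquad q\ge m\ \text{ if }\alpha<0,\qquad q<0\ \text{ if }\alpha>0.
\end{equation}
H\"older's inequality and its reverse state that $\int fw\preceq\|f\|_p\|w\|_q$. The factor $\|w\|_q$ is optimal, and when the norms are finite and non-zero, equality requires $f$ to be proportional to $w^{q-1}$.

Call $\psi:\R\to[0,\infty]$ a \emph{profile} if it is even and $\psi(z')\preceq\psi(z)$ whenever $0\le z\le z'$. For $f\ge0$ in $L^1(\nu_b)$ and $a\ne0$, the \emph{marginal} $R_af$ is the Lebesgue density of the image of $f\,\dd\nu_b$ under $s\mapsto a\cdot s$.

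\begin{proposition}\label{P2}
Let $b\ge0$, and let $\mu$ be a finite measure on a space $\Omega$. Let vectors $a_\omega\ne0$ and profiles $\psi_\omega$ depend measurably on $\omega\in\Omega$, and put
$$
W(s)=\int_\Omega\psi_\omega(a_\omega\cdot s)\,\dd\mu(\omega).
$$

{\rm(a)} With norms taken with respect to $\nu_b$, for $f\ge0$ in $L^1(\nu_b)$ with $0<\|f\|_p<\infty$ we have
\begin{equation}\label{7}
\int_\Omega\int_\R(R_{a_\omega}f)^*(z)\,\psi_\omega(z)\,\dd z\,\dd\mu(\omega)\preceq\|f\|_p\|W\|_q.
\end{equation}

{\rm(b)} Suppose $b>0$, $\mu\neq0$, and $\psi_\omega\preceq\kappa$ for a constant $0<\kappa<\infty$. Then every marginal of $W^{q-1}$ is symmetric decreasing.
\end{proposition}

\begin{proof}
Suppose first that $b>0$ and that the profiles are uniformly bounded. Write each profile as an integral of indicator functions of its level sets, and enlarge $\Omega$ accordingly. We may then assume that $\psi_\omega=\chi_{E_\omega}$ if $\alpha<0$, and $\psi_\omega=1-\chi_{E_\omega}$ if $\alpha>0$, where $E_\omega$ is an interval centred at $0$.

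Let $\mu$ consist of finitely many atoms, with masses $\gamma_j$ summing to $\gamma$, and fix $\delta>0$. For $0\le w\le\gamma$ put
$$
\Phi(w)=(\delta+w)^q\quad(\alpha<0),\qquad\Phi(w)=(\delta+\gamma-w)^q\quad(\alpha>0),
$$
and continue $\Phi$ beyond $\gamma$ by its Taylor polynomial of order $m+1$. By (\ref{6}) it satisfies the hypothesis of Corollary \ref{C1}, and $(\delta+W)^q=\Phi(\sum_j\gamma_j\chi_{E_j}(a_j\cdot s))$. Let $\tilde W$ be obtained from $W$ by replacing each bounded $E_j$ by a finite union of intervals $S_j$ of the same total length. H\"older's inequality and Corollary \ref{C1}(b) give
$$
\int f(\delta+\tilde W)\,\dd\nu_b\preceq\|f\|_p\|\delta+\tilde W\|_q\preceq\|f\|_p\|\delta+W\|_q.
$$
The supremum of $\int_{S_j}R_{a_j}f$ over such $S_j$ is $\int_{E_j}(R_{a_j}f)^*$. Hence
\begin{equation}\label{8}
\delta\|f\|_1+\int_\Omega\int_\R(R_{a_\omega}f)^*\psi_\omega\,\dd z\,\dd\mu\preceq\|f\|_p\|\delta+W\|_q.
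\end{equation}
Next let $\theta$ be a unit vector, and write $s=\tau\theta+s'$ with $s'\perp\theta$. Apply Corollary \ref{C1}(a) in the variable $s'$, with $m-1$ and $q-1$ in place of $m$ and $q$. It shows that the marginal of the even function $(\delta+W)^{q-1}$ in the direction $\theta$ is symmetric decreasing.

For general $\mu$, take the empirical measures of an independent sample from $\mu/\mu(\Omega)$, scaled to have mass $\mu(\Omega)$. By the strong law of large numbers and Fubini's theorem, for almost every sample the LHS of (\ref{8}) converges to its value for $\mu$, and the sampled functions converge to $W$ boundedly almost everywhere. So (\ref{8}) holds for $\mu$. The assertion about marginals is stable under convergence in $L^1(\nu_b)$, and so it holds too. Both statements extend to unbounded profiles, on using $\min(\psi_\omega,t)$ and letting $t\to\infty$.

Letting $\delta\to0$ gives (a) for $b>0$, and (b) for $\alpha<0$. For (b) with $\alpha>0$, use the profiles $\psi_\omega-\kappa$ and $\delta=\kappa\mu(\Omega)$. It remains to prove (a) for $b=0$. If $f$ is bounded with compact support, apply (a) to $fe^{b\|s\|^2}$ and $\nu_b$, and let $b\to0$. Monotone convergence then gives the general case.
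\end{proof}

\section{Symmetrisation along Linear Fibres}\label{s3}
\subsection{Symmetrisation --- Flat Version}\label{s3.1}
Let $(P,\dd i)$ be a finite measure space, let $b_i\ge0$, and give $P\times\R^m$ the measure $\dd i\,\dd\nu_{b_i}(s)$. The restriction of $f$ to the fibre over $i$ is denoted by $f_i$. We consider the kernel
\begin{equation}\label{9}
k(a_{ij}\cdot s-a'_{ij}\cdot s'),\qquad k(z)=(\varepsilon+z^2)^{\alpha/2},\quad\varepsilon\ge0,
\end{equation}
between the points $(i,s)$ and $(j,s')$, where the vectors $a_{ij},a'_{ij}$ are measurable and almost everywhere non-zero. Write the corresponding bilinear form as $B(f,g)=\int f\,Tg=\int g\,T'f$.

We will use Riesz's inequality in the following form. If $X,Y\ge0$ are integrable on $\R$ and not zero, then
\begin{equation}\label{10}
\int X\,(k*Y)\preceq\int X^*\,(k*Y^*).
\end{equation}
If the two sides are finite and equal, then $X$ and $Y$ are symmetric about a common point. For a strictly symmetric decreasing kernel, and so for $\alpha<0$, this is \cite[Theorems 3.7 and 3.9]{LL01}. For $\alpha>0$ write $k=(1-e^{-k})+(k-1+e^{-k})$. Then apply the strict statement to $e^{-k}$, and the inequality to the complements of the level sets of the second term.

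\begin{proposition}\label{P3}
Suppose that $B(f,g)\preceq\mathcal N\|f\|_p\|g\|_p$ for all $f,g\ge0$, where $0<\mathcal N<\infty$. Let equality hold for a pair $f,g>0$ of finite norm, such that the measures $f_i\,\dd\nu_{b_i}$ and $g_j\,\dd\nu_{b_j}$ have finite mass and first moment on almost every fibre. Denote their centres of mass by $s_i$ and $s'_j$. Then, almost everywhere,
\begin{equation}\label{11}
a_{ij}\cdot s_i=a'_{ij}\cdot s'_j,\qquad f(i,2s_i-s)=f(i,s).
\end{equation}
\end{proposition}

\begin{proof}
The optimality in H\"older's inequality shows that $\|TF\|_q\preceq\mathcal N\|F\|_p$ for all $F\ge0$, and likewise for $T'$. In particular $f$ is proportional to $(Tg)^{q-1}$. Put $X_{ij}=R_{a_{ij}}f_i$ and $Y_{ij}=R_{a'_{ij}}g_j$, so that
$$
B(f,g)=\iiint X_{ij}\,(k*Y_{ij})\,\dd z\,\dd i\,\dd j.
$$
Let $B^*(f,g)$ be the same expression with both marginals rearranged. The rearranged marginals need not be the marginals of any functions. Nevertheless we claim that
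\begin{equation}\label{12}
B^*(f,g)\preceq\mathcal N\|f\|_p\|g\|_p.
\end{equation}

The functions $\psi_{ij}=k*Y_{ij}^*$ are profiles. Put $W(i,s)=\int\psi_{ij}(a_{ij}\cdot s)\,\dd j$. Proposition \ref{P2}(a) on each fibre, followed by H\"older's inequality in $i$, gives $B^*(f,g)\preceq\|f\|_p\|W\|_q$. So it suffices to prove that $\|W\|_q\preceq\mathcal N\|g\|_p$.

Let $W_\delta$ be formed in the same way from $\min(\psi_{ij},1/\delta)$ if $\alpha<0$, and from $\max(\psi_{ij},\delta)$ if $\alpha>0$. Thus $W_\delta\preceq W$. Set
$$
F=e^{-\delta\|s\|^2}W_\delta^{q-1},\qquad A_\delta=\int e^{-\delta\|s\|^2}W_\delta^q<\infty,
$$
and note that $\|F\|_p\preceq A_\delta^{1/p}$. By Proposition \ref{P2}(b), with $b=b_i+\delta$, the marginals of $F_i$ are symmetric decreasing. Therefore $B^*(F,g)=\int FW$. Moreover the functions $k*R_{a_{ij}}F_i$ are profiles, and their integral over $i$, at the argument $a'_{ij}\cdot s'$, is $T'F(j,s')$. We can thus apply Proposition \ref{P2}(a) a second time, now to $g$, and obtain
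$$
A_\delta\preceq\int FW=B^*(F,g)\preceq\|g\|_p\|T'F\|_q\preceq\mathcal N\|g\|_p\,A_\delta^{1/p}.
$$
Hence $A_\delta^{1/q}\preceq\mathcal N\|g\|_p$, this being trivial if $A_\delta=0$. As $\delta\to0$, $A_\delta$ increases to $\int W^q$. This proves (\ref{12}).

For the extremal pair, (\ref{10}) and (\ref{12}) force $B(f,g)=B^*(f,g)$. So for almost all $(i,j)$ the functions $X_{ij}$ and $Y_{ij}$ are symmetric about a common point. Taking means identifies this point with both $a_{ij}\cdot s_i$ and $a'_{ij}\cdot s'_j$. It follows that $Tg(i,s)=\int(k*Y_{ij})(a_{ij}\cdot s)\,\dd j$ is symmetric about $s_i$, and then so is $f_i$.
\end{proof}

\begin{remark}
The passage from (\ref{7}) to (\ref{12}) is modelled on the duality between the upper and lower majorant properties of Fourier series \cite{Ba73}. Symmetrising on both sides of a linear pairing is the idea of the proof by Meyer and Pajor \cite{MP90} of the Blaschke--Santal\'o inequality. There it rests on convexity, which is not available here.
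\end{remark}

\subsection{Symmetrisation --- Compact Version}\label{s3.2}
Let a compact Lie group $K$ act transitively on a manifold $\X$, preserving a probability measure $\dd x$ and a continuous symmetric kernel $\Delta\ge0$. By a \emph{linear chart of weight $h$} we mean an identification of $\X$ with $P\times\R^m$, up to null sets, such that
\begin{equation}\label{13}
\dd x=\frac{\dd i\,\dd s}{(1+\|s\|^2)^{h/2}},\qquad
\Delta\big((i,s),(j,s')\big)=\frac{|a_{ij}\cdot s-a'_{ij}\cdot s'|}{(1+\|s\|^2)^{1/2}(1+\|s'\|^2)^{1/2}},
\end{equation}
with $a_{ij},a'_{ij}$ as in (\ref{9}), and such that $(i,s)\mapsto(i,-s)$ is the action of an element $\sigma\in K$. Necessarily $h>m$ and $\dd i$ is finite.

\begin{proposition}\label{P4}
Suppose there is a linear chart of weight $h$ with $m\ge2$, and that the conjugates of $\sigma$ in $K$ generate a group transitive on $\X$. Then {\rm(\ref{2})} holds for every $\alpha>-1$, $\alpha\ne0$, for which $C(\alpha)<\infty$.
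\end{proposition}

\begin{proof}
Choose $p,q$ as in (\ref{6}) with $\alpha q>-h$. For $\alpha<0$ this is possible because $h/|\alpha|>m$. It suffices to prove (\ref{2}) with these subcritical exponents, for functions $f_0,g_0$ which are bounded. Indeed one can then let $q\to-h/\alpha$, and remove the boundedness by monotone convergence.

We work on the cone $\X\times(0,\infty)$, with the probability measure proportional to $e^{-r^2}r^{h-1}\dd r\,\dd x$. For $\varepsilon\ge0$ let $B_\varepsilon$ be the form with kernel
$$
\big(\varepsilon+(rr'\Delta(x,x'))^2\big)^{\alpha/2}.
$$
Substituting $r=r_0(1+\|s\|^2)^{1/2}$ turns the measure into a multiple of
$$
e^{-r_0^2}r_0^{h-1}\dd r_0\,\dd i\,\dd\nu_{r_0^2}(s),
$$
and the kernel into one of the form (\ref{9}). We are therefore in the setting of Section \ref{s3.1}, with $(i,r_0)$ as base point and $b=r_0^2>0$.

Fix $\varepsilon>0$ and put $\kappa=\varepsilon^{\alpha/2}$. We first show that the best constant $\mathcal N_\varepsilon$ for $B_\varepsilon$ is attained. If $\|g\|_p=1$ then $Tg\preceq\kappa\|g\|_1\preceq\kappa$. Together with the test pair $f=g=1$, this shows that $0<\mathcal N_\varepsilon<\infty$. Take an optimising sequence of pairs of unit norm, and replace $f$ by $(Tg/\|Tg\|_q)^{q-1}$. This improves the value of the form to $\|Tg\|_q$, and the new $f$ is at most $(\kappa/\|Tg\|_q)^{q-1}$. Treating $g$ in the same way, we obtain a uniformly bounded optimising sequence. Pass to weak-$*$ limits $f,g$. The form converges, since the kernel is integrable. Also $\|f\|_p\preceq1$ and $\|g\|_p\preceq1$, by the convexity or concavity of $t^p$. So the pair $f,g$ is extremal. Being proportional to $(Tg)^{q-1}$ and $(T'f)^{q-1}$, the two functions are positive, bounded and continuous.

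By Proposition \ref{P3}, almost every $f_i$ is symmetric about the centre of mass $s_i$ of $f_i\,\dd\nu_b$. Consequently
\begin{align*}
0&=\int(s_i\cdot y)\,f_i(s_i+y)\,e^{-b\|s_i+y\|^2}\dd y\\
&=-e^{-b\|s_i\|^2}\int(s_i\cdot y)\sinh(2b\,s_i\cdot y)\,f_i(s_i+y)\,\dd\nu_b(y),
\end{align*}
which forces $s_i=0$. Thus $f$ is invariant under $\sigma$. The same argument applies to every $K$-translate of the pair, so $f$ is invariant under all the conjugates of $\sigma$. It therefore depends on $r$ only, and then so does $g$. By H\"older's inequality,
\begin{equation}\label{14}
\mathcal N_\varepsilon=B_\varepsilon(f,g)\preceq B_0(f,g)=C(\alpha)\int fr^\alpha\int gr^\alpha\preceq C(\alpha)A^{2/q},
\end{equation}
where $A=\int r^{\alpha q}$ is finite since $\alpha q>-h$.

Finally, multiply $f_0(x)$ and $g_0(x)$ by $r^{\alpha(q-1)}\chi_{\eta<r<1/\eta}$, and let $A_\eta$ be the part of $A$ coming from this range of $r$. Applying the bound (\ref{14}) to this pair and letting $\varepsilon\to0$ gives
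$$
A_\eta^2\,\mathcal I(f_0,g_0)\preceq C(\alpha)A^{2/q}A_\eta^{2/p}\|f_0\|_p\|g_0\|_p.
$$
Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Applications}\label{s4}
\subsection{Moments of the Indefinite Pairing}\label{s4.1}
Consider (\ref{3}) with $n_1\ge3$ and $n_2\ge2$. The variables $t_1=u\cdot u'$ and $t_2=v\cdot v'$ are independent, with PDFs proportional to $(1-t_l^2)^{(n_l-3)/2}$. Let $\langle\cdot\rangle$ denote the average with the additional weight $|t_1-t_2|^\alpha/C(\alpha)$. The following formulas are special cases of the known spectrum of the intertwining operator \cite{BOO96}. We derive them by integration by parts, in the manner of Aomoto (see \cite[Ch.~4]{Fo10}).

\begin{proposition}\label{P5}
For $\alpha>-1$ and $p=h/(h+\alpha)$ we have
\begin{equation}\label{15}
C(\alpha)=\frac{\Gamma(\frac{\alpha+1}2)\Gamma(\frac h2+\alpha)\Gamma(\frac{n_1}2)\Gamma(\frac{n_2}2)}{\sqrt\pi\,\Gamma(\frac{h+\alpha}2)\Gamma(\frac{n_1+\alpha}2)\Gamma(\frac{n_2+\alpha}2)}
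\end{equation}
and
\begin{equation}\label{16}
\lambda:=\Big\langle\frac{n_2t_2^2-1}{n_2-1}\Big\rangle=(1-p)\,\frac{n_1-2+\alpha}{n_2+\alpha}.
\end{equation}
\end{proposition}

\begin{proof}
By analytic continuation we may suppose $\alpha>1$. For a $C^1$ function $\phi$, the unweighted mean of $(1-t_l^2)\partial\phi/\partial t_l-(n_l-1)t_l\phi$ is zero. Take $l=1$, $\phi=t_2|t_1-t_2|^\alpha$, and then $l=2$, $\phi=t_1|t_1-t_2|^\alpha$. Adding the results gives $-\alpha\langle1+t_1t_2\rangle=h\langle t_1t_2\rangle$, so that $\langle t_1t_2\rangle=p-1$. The choice $\phi=(t_1-t_2)|t_1-t_2|^\alpha$ gives
$$
(\alpha+1)\langle1-t_l^2\rangle=(n_l-1)\langle t_l^2-t_1t_2\rangle\qquad(l=1,2).
$$
Solving for $\langle t_l^2\rangle$ yields (\ref{16}), as well as
$$
\frac{C(\alpha+2)}{C(\alpha)}=\big\langle(t_1-t_2)^2\big\rangle=\frac{(\alpha+1)(h+2\alpha)(h+2\alpha+2)}{(h+\alpha)(n_1+\alpha)(n_2+\alpha)}.
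$$
This recurrence, continued to $\alpha=0$, proves (\ref{15}) for $\alpha=0,2,4,\dots$. After division by $2^\alpha$, both sides of (\ref{15}) are analytic and of at most polynomial growth in the right half plane. They are thus identical, by Carlson's theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $Y(v)$ be a real spherical harmonic of degree two with $\|Y\|_2=1$, and take $f=1+\delta Y$, $g=1\pm\delta Y$. By the Funk--Hecke formula and a Taylor expansion,
\begin{equation}\label{17}
\mathcal I(f,g)=C(\alpha)(1\pm\lambda\delta^2),\qquad\|f\|_p\|g\|_p=1+(p-1)\delta^2+{\rm O}(\delta^3).
\end{equation}
For $n_1\ge n_2+3$, (\ref{16}) shows that $|\lambda|>|p-1|$. One of the two signs therefore violates (\ref{2}) when $\delta$ is small.
\end{proof}

\subsection{Split Quadratic Forms}\label{s4.2}
Now let $n_1=n_2=n\ge3$. Let $K$ be generated by ${\rm O}(n)\times{\rm O}(n)$ and the exchange $\sigma(u,v)=(v,u)$. Introduce
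$$
w=\frac{u+v}{\|u+v\|}\in S^{n-1},\qquad s=\frac{u-v}{\|u+v\|}\in w^\perp,
$$
so that $(u,v)=(w+s,w-s)/(1+\|s\|^2)^{1/2}$.

According to the polar decomposition $M=U_1(M^TM)^{1/2}$ of real $n\times2$ matrices, Lebesgue measure is proportional to the product of the invariant measure in $U_1$ and $(\det M^TM)^{(n-3)/2}(\dd M^TM)$; see \cite[\S2]{Fo17}. Applied to $M=[u,v]$, this shows that the orthonormal pair $(w,s/\|s\|)$ is uniformly distributed and independent of $t=u\cdot v$, which has PDF proportional to $(1-t^2)^{(n-3)/2}$. Since $t=(1-\|s\|^2)/(1+\|s\|^2)$, we obtain
$$
\dd x\propto\frac{\dd w\,\dd s}{(1+\|s\|^2)^{n-1}},\qquad\Delta=\frac{2\,|w'\cdot s+w\cdot s'|}{(1+\|s\|^2)^{1/2}(1+\|s'\|^2)^{1/2}}.
$$
After a measurable choice of orthonormal basis in $w^\perp$, this is a linear chart with $m=n-1$ and $h=2m$. The coefficient vectors vanish only when $w'=\pm w$.

The conjugates of $\sigma$ are the maps $(u,v)\mapsto(O^Tv,Ou)$ with $O\in{\rm O}(n)$. One of them sends $(u,v)$ to $(u',v')$ whenever $u\cdot u'=v\cdot v'$, for then there is an $O$ with $Ou=v'$ and $Ou'=v$. Given two arbitrary points, choose $O$ with $Ou=v$, and a unit vector $y$ orthogonal to $u'-O^Tv'$. The point $(y,Oy)$ stands in the above relation to both. Hence the conjugates generate a transitive group, and Propositions \ref{P4} and \ref{P5} give the inequality of Theorem \ref{T1}.

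\subsection{The Orthogonal Group}\label{s4.3}
In the setting (\ref{4}) let $K$ consist of the pairs of orthogonal matrices with $\det O_1=\det O_2$, acting by $U\mapsto O_1UO_2^T$. We use the Cayley transform $U=2(\I-X)^{-1}-\I$, with $X$ antisymmetric; cf.~\cite{Hu63,Ne02}. If $V$ corresponds to $Y$ then $U-V=2(\I-X)^{-1}(X-Y)(\I-Y)^{-1}$. Also $U^T\dd U=2(\I-X)^{-T}\dd X(\I-X)^{-1}$. Therefore
\begin{equation}\label{18}
\dd x\propto\frac{(\dd X)}{\det(\I-X)^{N-1}},\qquad\Delta=\frac{2^{N/2}|\Pf(X-Y)|}{\det(\I-X)^{1/2}\det(\I-Y)^{1/2}}.
\end{equation}
Separate the first row and column by writing
$$
X=\begin{bmatrix}0&z^T\\-z&X_0\end{bmatrix},\qquad z=(\I-X_0)s.
$$
Then $\det(\I-X)=(1+\|s\|^2)\det(\I-X_0)$, and
\begin{equation}\label{19}
\dd x\propto\frac{(\dd X_0)}{\det(\I-X_0)^{N-2}}\,\frac{\dd s}{(1+\|s\|^2)^{N-1}}.
\end{equation}
Expansion along the first row gives $\Pf X=\theta(X_0)\cdot z$. Here $\theta(X_0)$ is the vector of signed sub-Pfaffians, which spans the kernel of $X_0$ when $X_0$ has its generic rank $N-2$. Thus $\Pf(X-Y)$ is linear in $(s,s')$, with coefficient vectors that are almost everywhere non-zero.

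We have obtained a linear chart with $m=N-1$ and $h=2m$, in which $\sigma$ is conjugation by the reflection in $e_1^\perp$. The conjugates of $\sigma$ are the maps $U\mapsto R_1UR_2$, with $R_1,R_2$ arbitrary reflections. Their products include all left translations of ${\rm SO}(N)$, so Proposition \ref{P4} applies.

To find the constant, note that $C(\alpha)$ is the mean of $\det(\I+U)^{\alpha/2}=2^{N\alpha/2}\det(\I-X)^{-\alpha/2}$. The decomposition (\ref{19}) is valid for either parity of $N$, and iterating it shows that
$$
C(\alpha)=2^{N\alpha/2}\prod_{l=1}^{N-1}\frac{\int_{\R^l}(1+\|s\|^2)^{-l-\alpha/2}\,\dd s}{\int_{\R^l}(1+\|s\|^2)^{-l}\,\dd s}.
$$
Evaluating these beta integrals completes the proof of the inequality of Theorem \ref{T2}.

\subsection{The Cases of Equality}\label{s4.4}
We treat Theorems \ref{T1} and \ref{T2} together, with $p=h/(h+\alpha)$ and $q=-h/\alpha$. These exponents satisfy (\ref{6}).

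In the first case let $G$ be the group of linear maps preserving $\|u\|^2-\|v\|^2$ up to sign. It acts on $\X$, viewed as the set of rays in the null cone, and we put $\rho_M(x)=\|M(u,v)\|/\sqrt2$. In the second case let $G={\rm SO}(N,N)$, acting on the graphs of the matrices $U$. In terms of the $N\times N$ blocks of $M$,
$$
U\mapsto(M_{21}+M_{22}U)(M_{11}+M_{12}U)^{-1},\qquad\rho_M(U)=|\det(M_{11}+M_{12}U)|^{1/2}.
$$
In both cases $K$ is the maximal compact subgroup formed by the orthogonal matrices in $G$, and
\begin{equation}\label{20}
\Delta(Mx,Mx')=\frac{\Delta(x,x')}{\rho_M(x)\rho_M(x')},\qquad\dd(Mx)=\rho_M(x)^{-h}\dd x.
\end{equation}
In the first case this follows from the invariance of the form and of the measure $r^{h-1}\dd r\,\dd x$ on the null cone. In the second it follows from the transformation rule
$$
\I-V^TU\mapsto(M_{11}+M_{12}V)^{-T}(\I-V^TU)(M_{11}+M_{12}U)^{-1}
$$
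and its limit $V\to U$.

By (\ref{20}), the substitution $f\mapsto\rho_M^{-h-\alpha}\,f\circ M$, made in both functions, preserves both sides of (\ref{2}). The images of the constants are the functions listed in the theorems. In the second case $Z=M_{11}^{-1}M_{12}$, which ranges over all strict contractions. It remains to show that there are no other extremals.

Let $f,g$ be extremal. Each is proportional to the $(q-1)$-th power of the integral of the other against $\Delta^\alpha$. For $\alpha<0$ they are thus positive, and they are integrable since $p>1$. For $\alpha>0$ these integrals are positive and lower semicontinuous, so $f,g$ are bounded; the integrals are then finite, and again $f,g>0$.

In the chart put $\tilde f=(1+\|s\|^2)^{-(h+\alpha)/2}f$, and similarly for $g$. By (\ref{13}), the inequality (\ref{2}) becomes the hypothesis of Proposition \ref{P3}, with $b_i=0$, $\varepsilon=0$ and $\mathcal N=C(\alpha)$. As for the first moments,
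$$
\iint(1+\|s\|^2)^{1/2}\tilde f\,\dd i\,\dd s=\int_\X(1+\|s\|^2)^{(1-\alpha)/2}f\,\dd x.
$$
The weight on the RHS is integrable, because $h+\alpha-1>2m-2\ge m$. Averaging over $K$ shows that Proposition \ref{P3} applies to $f\circ O$, $g\circ O$ for almost every $O\in K$.

\begin{proposition}\label{P6}
In either chart, let measurable $s_i,s'_j$ satisfy the first equation in {\rm(\ref{11})} almost everywhere. Then $(i,s)\mapsto(i,s+2s_i)$ agrees almost everywhere with the action of a unipotent element of $G$.
\end{proposition}

\begin{proof}
For the split form the equation reads $w'\cdot s(w)+w\cdot s'(w')=0$. Fixing $n$ generic values of $w'$ shows that $s(w)=Sw$ for a matrix $S$, which is antisymmetric since $s(w)\perp w$. The required element fixes $u+v$ and adds $2S(u+v)$ to $u-v$.

For the orthogonal group we use the coordinate $z$. The equation reads
\begin{equation}\label{21}
\theta(X_0-Y_0)\cdot\big(z(X_0)-z'(Y_0)\big)=0.
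\end{equation}
The values of $\theta$ span $\R^{N-1}$. Fixing $N-1$ generic values of $Y_0$ and using Cramer's rule, we see that $z$ agrees almost everywhere with a rational function. The same is true of $z'$, so (\ref{21}) is an identity between rational functions. Put $X_0=Y_0+tE$, with $E$ antisymmetric, and use the homogeneity of $\theta$. The leading order in $t$ gives $z=z'$. The next order shows that the directional derivative $\partial_Ez$ is orthogonal to the kernel of $E$. This holds first for $E$ of rank $N-2$, and then for all $E$ by approximation. In particular, for $E=ab^T-ba^T$ the vector $\partial_Ez$ lies in the span of $a$ and $b$.

Write $\partial_{ij}$ for the derivative in the case $a=e_i$, $b=e_j$. Then $\partial_{ij}z=c_{ij}e_i-c_{ji}e_j$, where $c_{ij}=\partial_{ij}z_i$. The choice $a=e_i+e_l$, $b=e_j$ shows that $c_{ij}=c_j$ does not depend on $i$. Hence $\partial_Ez=Ec$ for a vector valued function $c$. Let $i,j,l$ be distinct. We have $\partial_{jl}c_j=\partial_{ij}\partial_{jl}z_i=0$. Also $\partial_{il}c_j=\partial_{il}\partial_{ij}z_i$ is antisymmetric in $(i,l)$ and symmetric in $(l,j)$, so it vanishes too. Therefore $c$ is constant, and $z(X_0)=z_0+X_0c$.

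The translation by $2z(X_0)$ is now $X\mapsto L^TXL+S$, where
$$
L=\begin{bmatrix}1&0\\-2c&\I\end{bmatrix},\qquad S=\begin{bmatrix}0&2z_0^T\\-2z_0&0\end{bmatrix}.
$$
In null coordinates the graph of $U$ is $\{(y,Xy)\}$. The translation is thus induced by $(y,y')\mapsto(L^{-1}y,\,SL^{-1}y+L^Ty')$, which is unipotent and preserves $y\cdot y'$.
\end{proof}

We can now finish the proofs of Theorems \ref{T1} and \ref{T2}. Let $\Gamma\subset G$ be the stabiliser of the measure $f^p\dd x$. It fixes the vector $f^{p/2}$ under the unitary operators $\phi\mapsto\rho_M^{-h/2}\phi\circ M$ on $L^2(\X)$. The identity component of $G$ is simple with finite centre. It has no non-zero invariant vector, since such a vector would be constant, and $\rho_M$ is in general not. By the Howe--Moore theorem \cite{HM79}, the matrix coefficients of such a representation vanish at infinity. So $\Gamma$ is compact, and after transforming the pair $f,g$ by an element of $G$ we may assume that $\Gamma\subset K$.

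In the chart, $f^p\dd x=\tilde f^p\,\dd i\,\dd s$. By Propositions \ref{P3} and \ref{P6}, for almost every $O\in K$ there is thus a unipotent $M$ such that $OM\sigma O^{-1}\in\Gamma$. This $M$ is orthogonal, and is therefore the identity. Being closed, $\Gamma$ contains every conjugate of $\sigma$, so it is a compact group transitive on $\X$. Such a group has a unique invariant probability measure. Hence $f$ is constant, and then so is $g$.\qed

\subsection{Flat, Hermitian and Logarithmic Versions}\label{s4.5}
Let $\sigma_l$ denote the surface area of the unit sphere in $\R^l$.

\begin{corollary}
Let $\alpha>-1$, $\alpha\neq0$, and $f,g\ge0$, and take norms with respect to Lebesgue measure. The following inequalities are sharp.

{\rm(a)} For $m\ge2$, $Q(x)=\|x_+\|^2-\|x_-\|^2$ on $\R^m\times\R^m$, and $p=2m/(2m+\alpha)$,
$$
\iint f(x)g(y)|Q(x-y)|^\alpha\,\dd x\,\dd y\preceq2^{-\alpha}\Big(\frac{2^{2m+1}}{\sigma_{m+1}^2}\Big)^{\alpha/m}C(\alpha)\,\|f\|_p\|g\|_p,
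$$
where $C(\alpha)$ is that of Theorem {\rm\ref{T1}} with $n=m+1$. Equality holds for
$$
f=g=\big((1+Q(x))^2+4\|x_-\|^2\big)^{-m-\alpha/2}.
$$

{\rm(b)} On real antisymmetric matrices of even size $N\ge4$, with $p$ and $C(\alpha)$ as in Theorem {\rm\ref{T2}},
$$
\iint f(X)g(Y)|\Pf(X-Y)|^\alpha(\dd X)(\dd Y)\preceq2^{-N\alpha/2}\,\mathcal V^{-\alpha/(N-1)}C(\alpha)\,\|f\|_p\|g\|_p,
$$
where $\mathcal V=\prod_{l=1}^{N-1}\pi^{l/2}\Gamma(l/2)/\Gamma(l)$. Equality holds for $f=g=\det(\I-X)^{-(N-1+\alpha/2)}$.
\end{corollary}

\begin{proof}
For (a), put $\rho(x)^2=(1+Q)^2+4\|x_-\|^2$, and map $x$ to
$$
u=(2x_+,1-Q)/\rho,\qquad v=(2x_-,1+Q)/\rho.
$$
Then $\Delta=2|Q(x-y)|/(\rho(x)\rho(y))$, and surface measure becomes $(2/\rho)^{2m}\dd x$. The image contains one point of almost every pair $\pm(u,v)$, so $\int\rho^{-2m}\dd x=\sigma_{m+1}^2/2^{2m+1}$. Now apply Theorem \ref{T1} to the even extensions of $\rho^{2m+\alpha}f$ and $\rho^{2m+\alpha}g$. Part (b) follows in the same way from (\ref{18}), the normalisation $\mathcal V$ being obtained by iterating (\ref{19}).
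\end{proof}

As in \cite{Fo17}, let $\mathbb F_\beta$ denote the real, complex or real quaternion numbers for $\beta=1,2,4$ respectively.

\begin{corollary}
Let $l_1\ge l_2\ge2$ and $\beta=2$ or $4$. Let $\X$ be the product of the unit spheres in $\mathbb F_\beta^{l_1}$ and $\mathbb F_\beta^{l_2}$, with $\Delta=|u^\dagger u'-v^\dagger v'|$ and $h=\beta(l_1+l_2)-2$. For $\alpha>-1$, $\alpha\ne0$, the inequality {\rm(\ref{2})} holds if $l_1=l_2$, and fails if $\beta(l_1-l_2)>2$. In the real quaternion case it thus holds if and only if $l_1=l_2$.
\end{corollary}

\begin{proof}
For $\alpha>-1$, $|z|^\alpha$ is a constant multiple of the mean of $|{\rm Re}(z\omega)|^\alpha$ over unit scalars $\omega$. So $\mathcal I(f,g)/C(\alpha)$ equals the same ratio for (\ref{3}) with $n_j=\beta l_j$, once $g$ is replaced by its average $\bar g$ under right multiplication by unit scalars. Since $\|\bar g\|_p\preceq\|g\|_p$, the first assertion follows from Theorem \ref{T1}. For the second, use (\ref{17}) with $Y$ proportional to $|v_1|^2-|v_2|^2$, for which $\bar g=g$.
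\end{proof}

\begin{corollary}
Let $U,V$ be independent random elements of ${\rm SO}(N)$, with $N\ge4$ even, whose PDFs $f,g$ with respect to normalised Haar measure are such that $f\log f$ and $g\log g$ are integrable. With $C$ as in Theorem {\rm\ref{T2}},
$$
\big\langle\log\det(U-V)\big\rangle\ge2C'(0)-\frac1{N-1}\Big(\int f\log f+\int g\log g\Big),
$$
where the average is over $U$ and $V$.
\end{corollary}

\begin{proof}
For $\alpha>0$, Jensen's inequality gives $\log\|f\|_p\ge-(\alpha/h)\int f\log f$. Take logarithms in Theorem \ref{T2}, divide by $\alpha/2$, and let $\alpha$ decrease to $0$.
\end{proof}

\end{document}
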